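# The encoder memory needed for empirical coordination over noisy channels with strictly causal encoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much memory a strictly causal encoder needs in order to coordinate signals and actions. The source and the channel are memoryless with finite alphabets, the capacity is positive, the encoder has $K$ states, and the decoder is unrestricted. Every point of the empirical coordination region can be approached within $O(\ln\ln K/\ln K)$. This order is optimal if the source is not constant and there are at least twice as many actions as channel inputs.

For reconstruction under a distortion measure, the gap to the Shannon limit is asymptotic to
$$\frac{(\sqrt H+\sigma)^2}{2\alpha}\,\frac{\ln\ln K}{\ln K},$$
where $H$ is the entropy of the relevant part of the source, $\sigma^2$ is the channel dispersion, and $-\alpha$ is the slope of the rate-distortion function. The formula assumes that the optimal input law and test channel are unique and that the Shannon limit exceeds the minimum distortion. It also assumes either that the decoder must track the signal, or that the rows of the channel have incomparable supports, as for erasure channels. For plain source–channel coding over other channels, we prove a lower bound of order $1/\ln K$ unless an explicit matching condition holds.

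## 1 Introduction

A small connected device observes its environment one sample at a time, and has to choose each signal before the next sample arrives. Its signals are part of its behavior, and they are also its only means of informing other devices. How well a network of such devices can coordinate therefore depends on how much each of them can store.

*Empirical coordination* asks that the joint histogram of signals and actions approach a target distribution [1]. For two nodes joined by a noisy channel, Cuff and Schieler [2] found the achievable targets when the encoder is strictly causal; see also [3]. Cervia, Luzzi, Le Treust and Bloch [4] achieved those with a binary auxiliary variable by chaining polar codes. These schemes store whole blocks, whose length tends to infinity. We ask how much storage is necessary.

Most quantitative results concern block length. Lossy compression with blocks of length $\ell$ loses order $\ln\ell/\ell$ [5], and channel coding loses order $\ell^{-1/2}$ [6]. Joint source–channel coding can also lose order $\ell^{-1/2}$ [7]. Finite-length empirical coordination over a noiseless link is studied in [8]. These results do not bound memory from below, since a finite-state encoder need not use blocks and its decoder may wait arbitrarily long. Trellis codes exploit this freedom [9]–[11]. Finite-state encoders have also been studied for individual sequences [12]–[14], where the aim is to identify the limiting performance.

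We determine the order of the loss for the coordination region, and its exact constant for a class of source–channel problems. To our knowledge, neither was known. The constant reflects two uses of the state: holding source symbols that have not yet been described, and protecting past signals against fluctuations of the noise. Our main contribution is a converse showing that no encoder can use the same memory for both.

We count only working memory. Our encoders use large tables obtained by random coding, and we make no claim about their computational cost.

Section 2 gives the model and the results. Section 3 presents the coding scheme and proves the upper bounds. Sections 4 and 5 prove the converses.

## 2 Problem statement

### 2.1 Notation

Alphabets are finite and logarithms are natural. We write $X^t=(X_1,\dots,X_t)$, and $X_w$ for the components in an integer interval $w=(a,e]$. The Kullback–Leibler divergence is $\mathbb D$ and the Hamming distance is $d_H$. Distances between distributions are variational distances. Positive constants $c$ may change from line to line and do not depend on $K$ or on the code.

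For random variables $A,B$, we write $p(A|B)$ for their conditional law evaluated at $(A,B)$. Call $\xi$ *light* if $\mathbb E e^{\xi}\le1$. For example, $\ln\big(q(A|B)/p(A|B)\big)$ is light for every kernel $q$. Light variables satisfy
$$\mathbb P\{\xi>y\}\le e^{-y},\qquad \mathbb E\xi^+\le1,\qquad \mathbb E\max_{j\le N}\xi_j\le\ln N. \tag{1}$$

### 2.2 System model and main results

Node 1 observes an i.i.d. source with positive law $P$ on $\mathcal S$. It sends signals over a memoryless channel $W$ with rows $W_x$ and capacity $C>0$. Node 2 selects actions in $\widehat{\mathcal S}$.

**Definition 1.** A *$K$-state code* of length $n$ has a fixed initial state $Z_1$ and maps
$$X_t=f_t(Z_t),\qquad Z_{t+1}=\varphi_t(Z_t,S_t)\in\{1,\dots,K\},\qquad \widehat S^n=g(Y^n).$$
The maps may be jointly random, independently of the source and the noise.

Let $\mathcal C_K^+$ be the closure of the set of expected empirical distributions of $(S^n,X^n,Y^n,\widehat S^n)$, over all such codes and all $n$. Let $\mathcal C_K$ be the set of distributions to which the empirical distribution converges in probability, for one deterministic time-invariant $K$-state encoder and some sequence of decoders.

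Thus $\mathcal C_K\subset\mathcal C_K^+\subset\mathcal C$, where $\mathcal C$ is the empirical coordination region. Our upper bounds hold for $\mathcal C_K$. Our lower bounds hold for $\mathcal C_K^+$, where a clock and common randomness are free. Throughout, $m=\ln K$ is large.

**Theorem 2 (Strictly causal encoder [2]).** *The region $\mathcal C$ consists of the marginals of the laws $P\,P_X\,P_{U|XS}\,W\,P_{\widehat S|UY}$ with $I(U;S|X)\le I(X;Y)$.*

**Theorem 3.**

*(i) Every target in $\mathcal C$ is within $c\ln m/m$ of $\mathcal C_K$, where $c$ does not depend on the target.*

*(ii) Consider a target $P\,P_X\,P_{\widehat S|XS}\,W$ in which $X$ is a function of $\widehat S$, the laws $P_X$ and $P_{S|\widehat S}$ are positive, and $I(S;\widehat S)=I(X;Y)>0$. It belongs to $\mathcal C$, and its distance from $\mathcal C_K^+$ is at least $c'\ln m/m$ for some $c'>0$.*

Targets as in (ii) exist whenever $|\mathcal S|\ge2$ and $|\widehat{\mathcal S}|\ge2|\mathcal X|$. Take a positive $P_X$ with $I(X;Y)$ small, and $\widehat S=(X,U)$, where $U$ is a noisy binary observation of $S$ with $I(S;U)=I(X;Y)$.

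We now turn to the exact constant. Let the action be a pair $\widehat S=(V,\widehat X)$, with cost
$$d(s,v)+b\,\mathbf 1\{\hat x\ne x\},\qquad b\ge0 .$$
The case $b=0$ is ordinary source–channel coding. The least expected cost in $\mathcal C$ is the value $D$ of the distortion-rate function at $C$. Let $D_K$ be the infimum in $\mathcal C_K$ or in $\mathcal C_K^+$; the next two theorems hold for both.

We assume that $D>\mathbb E\min_v d(S,v)$, and let $-\alpha<0$ be the slope of the rate-distortion function at $D$. We say that $W$ has *incomparable supports* if, for all $x\ne x'$, some output is possible under $x$ and impossible under $x'$.

**Theorem 4.** *Assume that the capacity-achieving input law $P^*$ is unique, and that a unique test channel minimizes $I(S;V)+\alpha\mathbb E d(S,V)$. Let $\widetilde S$ be obtained from $S$ by merging letters with equal rows in that test channel. Let $Q$ be the output law of $P^*$, and put*
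$$H=H(\widetilde S),\qquad \sigma^2=\operatorname{Var}_{P^*W}\ln\frac{W(Y|X)}{Q(Y)} .$$
*If $b>0$, or if $W$ has incomparable supports, then*
$$D_K-D=\left(\frac{(\sqrt H+\sigma)^2}{2\alpha}+o(1)\right)\frac{\ln m}{m}.$$

**Remark 5.** Under these assumptions, the memory needed for excess cost $\varepsilon$ is asymptotic to $(\sqrt H+\sigma)^2\ln(1/\varepsilon)/(2\alpha\varepsilon)$ nats. For a uniform bit sent over a binary erasure channel with erasure probability $\epsilon\in(0,1)$, under Hamming distortion,
$$D_K-D\sim\frac{\ln2\,\big(1+\sqrt{\epsilon(1-\epsilon)\ln2}\,\big)^2}{2\ln\frac{1-D}{D}}\,\frac{\ln\ln K}{\ln K}.$$

When $b=0$, some assumption on $W$ is needed, because uncoded transmission can be optimal [15]. Call the problem *matched* if there are letters $s,s'$ and distinct rows $W_x,W_{x'}$ with a common support such that, for all $y,y'$ in that support, some $v,v'$ satisfy
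$$\ln\frac{W(y|x')W(y'|x)}{W(y|x)W(y'|x')}=\alpha\big[d(s,v)-d(s',v)-d(s,v')+d(s',v')\big].\tag{2}$$

**Theorem 6.** *If $b=0$ and the problem is not matched, then $c/m\le D_K-D\le c'\ln m/m$. No uniqueness assumption is needed.*

**Remark 7.** Consider a binary source of entropy above $C$, sent over a binary symmetric channel under Hamming distortion. The problem is matched only if the source is uniform. In that case the two-state encoder $X_{t+1}=S_t$ attains $D$. With any fixed bias, excess distortion $\varepsilon$ requires $e^{\Omega(1/\varepsilon)}$ states. We do not close the factor $\ln m$ between the bounds of Theorem 6.

## 3 Trellis coding scheme

We feed a block quantizer into a random trellis code, following [9]–[11]. Fix an input law $P_X$ with output law $Q$, and put $\imath(x;y)=\ln\big(W(y|x)/Q(y)\big)$ and $\imath_t=\imath(X_t;Y_t)$. The scheme uses blocks of length $\ell$ and restarts with period $n=\ell^4$.

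**Encoding.** The state consists of a clock modulo $n$, a buffer for the current block, and a register $A_t\in\{1,\dots,M_t\}$, with $A_1=1$ and $M_{n+1}=1$.

When $\ell$ divides $t$, a quantizer turns the completed block into an index $J_t$. Indices carry weights $\pi(j)$ with $\sum_j\pi(j)\le1$. At other times $J_t$ is a dummy index of weight one. The encoder computes
$$X_t=x_t(A_t),\qquad A_{t+1}=h_t(A_t,J_t).$$
All table entries are drawn independently, $x_t(a)$ from $P_X$ and $h_t(a,j)$ uniformly. Hence the pairs $(X_t,Y_t)$ are i.i.d. and independent of the source.

**Decoding.** The decoder chooses the path $(a_t,j_t)_{t\le n}$ that maximizes $\prod_t\pi(j_t)e^{\imath(x_t(a_t);Y_t)}$. Time $i$ is *lost* if the decoded pair at time $i$ differs from $(A_i,J_i)$. For a multiple $s$ of $\ell$ and $s<t\le n+1$, define
$$\Lambda(s,t)=\sum_{s\le k<t}\ln\frac1{\pi(J_k)}-\sum_{s<k<t}\imath_k-\ln M_t .$$

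**Lemma 8.** *Given the source, the quantizers, the true path, $X^n$ and $Y^n$, time $i$ is lost with probability at most $\sum_{s\le i<t}e^{\Lambda(s,t)}$.*

*Proof.* If $i$ is lost, the decoded path leaves the true one at some $s\le i$ through a wrong index, and first rejoins it at some $t>i$. By maximality, the weight of this detour is at least that of the true segment.

A fixed index sequence that starts with a wrong index reads only unexposed table entries until it rejoins. Each factor $e^{\imath}$ along it has conditional mean one, and the last transition rejoins with probability $1/M_t$. The weights of all index sequences sum to at most one. So the total weight of detours from $s$ to $t$ has mean at most $1/M_t$, and Markov's inequality applies. ∎

**Parameters for Theorem 3(i).** Take a law as in Theorem 2. With probability $\eta=B\ln\ell/\ell$, replace $X$ by a capacity-achieving input and $U$ by a dummy letter. This moves the target by $O(\eta)$. By concavity of $I(X;Y)$ in $P_X$, it also gives
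$$I(X;Y)-I(U;S|X)\ge\eta C.$$

We quantize with the Poisson functional representation [16], [17], which states the following. Let $U(1),U(2),\dots$ be i.i.d. with law $Q'$, and let $T_1<T_2<\cdots$ be an independent unit Poisson process. If $P'\ll Q'$, the index $J$ minimizing $T_jQ'(U(j))/P'(U(j))$ satisfies
$$U(J)\sim P',\qquad \mathbb E[J\mid U(J)]\le1+P'(U(J))/Q'(U(J)).$$
We use it with $Q'=P_{U|X}^{\ell}$ and $P'=P_{U|XS}^{\ell}$, independently for each block and each signal sequence. The buffer stores the source symbols and signals of the block, and $\pi(j)=j^{-1-1/\ell}/(\ell+1)$.

For one block, let $\imath$ be the sum of the $\imath_t$, and let $\jmath=\ln\big(P'(U(J))/Q'(U(J))\big)$. Put $\rho=\ln\ell/\ell$ and $\rho'=\rho(1+1/\ell)$. Jensen's and Hölder's inequalities, with $\mathbb Ee^{-\jmath}\le1$, give
$$\begin{aligned}
\mathbb E\big[\pi(J)^{-\rho}e^{-\rho\imath}\big]
&\le(\ell+1)^\rho\,\mathbb E\big[e^{\rho'\jmath-\rho\imath}(1+e^{-\jmath})^{\rho'}\big]\\
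&\le(\ell+1)^\rho\,2^{\rho'}\Big(\mathbb Ee^{(\rho'\jmath-\rho\imath)/(1-\rho')}\Big)^{1-\rho'}
\le e^{\rho(c-BC)\ln\ell}.
\end{aligned}$$
The last step is a second-order expansion. Its constant is independent of $B$ and of the target, because each single-letter information density $\xi$ has $\mathbb Ee^{|\xi|}$ bounded in terms of the alphabets and $P$. Choose $B$ so that the bound is at most $e^{-\rho}$.

We also have $\mathbb Ee^{-\rho\imath_t}\le1$, and $\mathbb E\pi(J)^{-\rho}\le\ell^{c_0}$ since $\jmath\le c\ell$. Take $M_t=\lceil e^{(c_0+10)\ell}\rceil$ for $t\le n$. Independence of the blocks gives
$$\mathbb Ee^{\rho\Lambda(s,t)}\le\ell^{-10}\quad(t\le n),\qquad \mathbb Ee^{\rho\Lambda(s,n+1)}\le\ell^{c_0}e^{-\rho(n-s)/\ell}.$$
By Lemma 8 and $\min(1,e^\Lambda)\le e^{\rho\Lambda}$, each block other than the last $\ell^2$ contains a lost time with probability $O(1/\ell)$. In a block with no lost time, the decoder recovers $X$ and $U$ and applies $P_{\widehat S|UY}$. The expected empirical distribution is therefore within $O(\ln\ell/\ell)$ of the target.

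By Carathéodory's theorem, this expectation is a mixture of the expectations of boundedly many deterministic codes. Round the mixture weights to multiples of $1/\ell$ and cycle through these codes. Including its clock, the resulting time-invariant encoder has $e^{O(\ell)}$ states. The law of large numbers proves Theorem 3(i), and hence the upper bound in Theorem 6.

**Parameters for Theorem 4.** Fix $\mu\in(0,1)$ and a small $\gamma>0$. Take $P_X=P^*$ and
$$\ell=\Big\lfloor\frac{\mu m}{H+\gamma}\Big\rfloor,\qquad m'=(1-\mu-\gamma)m,\qquad \rho=\frac{(1+\gamma)\ln m}{m'},\qquad R=C-\frac{(\sigma^2+\gamma)\rho}2 .$$
Let $q^*$ be the output law of the optimal test channel. The quantizer picks the nearest of $\lfloor e^{\ell R}\rfloor$ codewords drawn i.i.d. from $q^*$, and $\pi$ is uniform.

We recall the standard estimate of its distortion [5]. For a source type $T$, set
$$\Phi_T(a)=\sum_sT(s)\ln\sum_vq^*(v)e^{-ad(s,v)},\qquad D(T,R')=\sup_{a>0}\frac{-\Phi_T(a)-R'}{a}.$$
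At $(P,C)$ the supremum is $D$ and is attained at $\alpha$. Moreover $\Phi_P''(\alpha)>0$, since otherwise the test channel would have rate zero. Hence $D(\cdot,\cdot)$ is smooth near $(P,C)$, where its derivative in $R'$ is $-1/\alpha$.

Tilt by the maximizing $a$ and apply the Berry–Esseen theorem. Uniformly near $(P,C)$, one codeword has distortion at most $\ell D(T,R')$ with probability at least $ce^{-\ell R'}/\sqrt\ell$. With $R'=R-(\frac12\ln\ell+2\ln\ln\ell)/\ell$, all codewords fail with probability at most $e^{-c\ln^2\ell}$. Since $T$ has mean $P$ and variance $O(1/\ell)$, the expected distortion per letter is at most
$$D+\frac1\alpha\Big(C-R+\frac{\ln\ell}{2\ell}\Big)+o\Big(\frac{\ln m}m\Big).\tag{3}$$

If $s$ and $s'$ have equal rows, then $d(s,\cdot)-d(s',\cdot)$ is constant on the support of $q^*$. So the buffer need only store $\widetilde S$. It declares an overflow if a prefix of some length $k$ has probability below $e^{-kH-\gamma\ell}$, which is exponentially unlikely.

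The register shrinks as the buffer fills. When $t$ is the $k$-th time in its block, we take
$$M_t=\big\lceil e^{m'+(\ell-k+1)R}\big\rceil .$$
Since $R<C\le H$, the logarithm of the number of states is at most $\ell(H+\gamma)+m'+O(\ln m)\le m$.

With these sizes, $\Lambda(s,t)\le\sum_{s<k<t}(R-\imath_k)-m'$ for $t\le n$, and $\mathbb Ee^{\rho(R-\imath_k)}\le e^{-\gamma\rho^2/4}$. Fix $i$ and split the sum at $i$. The maxima of the left and right parts are independent. By the maximal inequality for supermartingales, each exceeds $y$ with probability at most $e^{-\rho y}$. Their sum therefore exceeds $y=m'-\ln^2m$ with probability at most
$$(1+\rho y)e^{-\rho y}=m^{-1-\gamma+o(1)}.$$
Otherwise, the terms with $t\le n$ in Lemma 8 add up to at most $n^2e^{-\ln^2m}$. If $i$ is outside the last $\ell^2$ blocks, the remaining terms are negligible, since $\mathbb Ee^{\rho\Lambda(s,n+1)}\le e^{\rho\ell R-\gamma\rho^2\ell^3/4}$.

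The decoder outputs the signals and codewords of the decoded path. Lost times thus add $O(1/m)$ to (3), and some deterministic choice of tables gives
$$\alpha(D_K-D)\le\left(\frac{H+\gamma}{2\mu}+\frac{(\sigma^2+\gamma)(1+\gamma)}{2(1-\mu-\gamma)}+o(1)\right)\frac{\ln m}m .$$
The upper bound in Theorem 4 follows on letting $\gamma\to0$, because
$$\inf_{0<\mu<1}\Big(\frac H\mu+\frac{\sigma^2}{1-\mu}\Big)=(\sqrt H+\sigma)^2.\tag{4}$$

## 4 Proof of Theorem 4

It remains to prove the lower bound. The cost is linear, so we may take deterministic codes. Repeating a code preserves its cost, so we may take $n\ge m^3$ and divisible by any integer we choose. We may also assume that the excess cost per letter $\varepsilon$ is $O(\ln m/m)$. There are four steps:

1. The excess cost splits into a source loss $L_1$, a channel loss $L_2$ and a nonnegative remainder.
2. A small $L_1$ forces the state to hold much information that has not yet been sent.
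3. A small $L_2$ forces the state to have much room beyond that information.
4. The two bounds combine through (4).

**Step 1.** Let $z(s)=\sum_vq^*(v)e^{-\alpha d(s,v)}$ and $\zeta_v=\sum_sP(s)e^{-\alpha d(s,v)}/z(s)$. The optimality conditions for the rate-distortion function and for capacity [18] are
$$\zeta_v\le1,\qquad -\mathbb E\ln z(S)=C+\alpha D,\qquad \mathbb D(W_x\|Q)\le C .$$
Call $v$ *tight* if $\zeta_v=1$. Define positive distributions $\nu_v$ on $\mathcal S$ by
$$\nu_v(s)=P(s)r_v(s),\qquad r_v(s)=\frac{e^{-\alpha d(s,v)}}{z(s)\zeta_v},$$
and write $\nu_t,r_t$ for $\nu_{V_t},r_{V_t}$. For $w=(a,e]$, set
$$G_w=\ln\frac{p(S_w|S^a,Y^n)}{\prod_{t\in w}\nu_t(S_t)},\qquad \lambda(a,e]=\ln\frac{p(Y_w|Y^a)}{\prod_{t\in w}Q(Y_t)} .$$
Both are additive over adjacent intervals. Their negatives are light, so their means are nonnegative. Put $L_1=\mathbb EG_{(0,n]}$ and $L_2=\mathbb E\lambda(0,n]$. Since $I(S^n;Y^n)=I(X^n;Y^n)$,
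$$L_1+\sum_t\mathbb E\ln r_t(S_t)=I(S^n;Y^n)=\sum_t\mathbb E\,\mathbb D(W_{X_t}\|Q)-L_2.\tag{5}$$
Substituting the definition of $r_t$ gives
$$\alpha n\varepsilon=L_1+L_2+L_3,\tag{6}$$
where
$$L_3=\sum_t\mathbb E\Big[C-\mathbb D(W_{X_t}\|Q)-\ln\zeta_{V_t}+\alpha b\,\mathbf 1\{\widehat X_t\ne X_t\}\Big]\ge0 .$$
Pass to a subsequence along which $y_i=\lim mL_i/(n\ln m)$ exists for $i=1,2$.

We measure the unsent information in the state by
$$\beta_t=-\ln p(Z_{t+1}|X^t)\ge0 .$$
Note that $\beta_t-m$ is light. Fix $0<\gamma<\min(1,H)/8$, and let $\ell_0=\lceil\gamma m\rceil$, $k=\lceil5/(\gamma H)\rceil$ and $\ell^*=k!\,\ell_0$. Cut time into *stretches* of length $\ell^*$, and let $\beta^*$ be the maximum of $\beta_t$ in a stretch. Along a further subsequence, the average of $\mathbb E\beta^*/m$ over stretches converges to some $\mu$. By (1), $\mu\in[0,1]$.

**Step 2.** We show that
$$y_1\ge\frac{1/2-\gamma}{\mu/(H-4\gamma)+\gamma}.\tag{7}$$
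The next lemma is proved at the end of the section. It says that an encoder pays about $\frac12\ln\ell$ whenever it sends, or forgets, a linear amount of information about a window of length $\ell$ before that window ends. Part (c) resembles the incompressibility theorem for blind compression [19].

**Lemma 9.** *Fix $\gamma\in(0,\frac12)$, $\delta>0$ and a finite set $\mathcal N$ of positive distributions on $\mathcal S$. Let $S\sim P^\ell$, let $X=f(S)\in\mathcal X^\ell$, and let $\nu_1,\dots,\nu_\ell\in\mathcal N$ be functions of a discrete random variable $O$. Put $r_t=\nu_t/P$ and $G=\ln\big(p(S|O)/\prod_t\nu_t(S_t)\big)$. The intersection of $\{G\le(\frac12-\gamma)\ln\ell\}$ with each event below has probability $o(1)$ as $\ell\to\infty$, uniformly in all other choices.*

*(a) $p(X)\le e^{-\delta\ell}$ and $d_H(X,\widehat X)\le\ln^2\ell$, where $\widehat X$ is a function of $O$. The second condition may be dropped if $W$ has incomparable supports and $O$ includes the output of $W^\ell$ on input $X$.*

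*(b) $\big|\sum_{t\in\Delta}[\nu_t(s)/r_t(S_t)-P(s)]\big|\ge\delta\ell$, where $s\in\mathcal S$ and the set $\Delta$ is a function of $S$ and of randomness independent of $(S,O)$.*

*(c) $p(\widetilde S|Z)\le e^{-\delta\ell}$ and at most $\ln^2\ell$ of the $V_t$ are not tight. Here $\nu_t=\nu_{V_t}$ under the assumptions of Theorem 4, and $Z$ is a function of $S$ such that $S-Z-O$ is a Markov chain.*

For each $\ell\in\{\ell_0,2\ell_0,\dots,k\ell_0\}$, tile the stretches by windows $w=(a,a+\ell]$. Apply Lemma 9 conditionally on $S^a$, with $\delta=\gamma$, $O=Y^n$ and $Z=(X_w,Z_{a+\ell+1})$.

By (6), a window contains on average $O(\ln m)$ non-tight letters and, if $b>0$, $O(\ln m)$ tracking errors. Hence, outside an exceptional event of average probability $o(1)$, the inequality $G_w\le(\frac12-\gamma)\ln\ell$ implies
$$p(X_w|S^a)>e^{-\gamma\ell},\qquad p(\widetilde S_w|Z,S^a)>e^{-\gamma\ell}.$$
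By the law of large numbers and (1), we may enlarge the exceptional event so that, outside it,
$$p(\widetilde S_w)\le e^{-\ell(H-\gamma)},\qquad p(Z_{a+\ell+1}|X^{a+\ell})\le e^{\gamma\ell}p(Z_{a+\ell+1}|X_w,S^a).$$
Since $p(Z|S^a)\,p(\widetilde S_w|Z,S^a)\le p(\widetilde S_w)$, every non-exceptional window satisfies
$$G_w>(\tfrac12-\gamma)\ln\ell\qquad\text{or}\qquad\beta_{a+\ell}\ge\ell(H-4\gamma).$$

In a stretch $\mathcal I$, choose the smallest of our lengths with $\ell(H-4\gamma)>\beta^*$. It exists if $\beta^*\le2m$, which has probability $1-o(1)$, and it satisfies $\ell\le\beta^*/(H-4\gamma)+\ell_0$. Every non-exceptional window of this length takes the first alternative.

Each tiling sums to $G_{\mathcal I}$, the $k$ tilings contain $O(1)$ windows in all, and $\mathbb E(-G_w)^+\le1$. Therefore, on average over stretches,
$$\mathbb EG_{\mathcal I}\ge(\tfrac12-\gamma)\ln\ell_0\;\mathbb E\,\frac{\ell^*}{\beta^*/(H-4\gamma)+\ell_0}-o(\ln m).$$
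Jensen's inequality gives (7).

**Step 3.** Assuming $\sigma>0$, we show that
$$y_2(1-\mu)\ge(1-3\gamma)\sigma^2/2.\tag{8}$$
As in [7], we run the code over a slightly worse channel. Fix $\kappa>0$, let $\tau\sim\kappa m^2/\ln m$ be a multiple of $\ell^*$, and put
$$\theta_0=\sqrt{\frac{2(1-3\gamma)\ln m}{\sigma^2\tau}} .$$
For a stretch $\mathcal I=(e,e+\ell^*]$, let $w=(a,e]$ be the preceding interval of length $\tau$. For $0\le\theta\le\theta_0$, let $\mathbb P_\theta$ be the law obtained by replacing $W$, on $w$ only, with
$$W^\theta(y|x)\propto W(y|x)e^{-\theta\imath(x;y)}.$$
The supports of the rows are unchanged. The law of $(S^n,X^n,Y^a,Y_{(e,n]})$ does not depend on $\theta$.

*The code still performs well.* Let $\mathrm{cost}_w$ be the total cost on $w$. Under the original law,
$$\mathbb E\exp\sum_{t\in w}\big(\ln r_t(S_t)-\imath_t\big)\le K.$$
To see this, condition on $(S^a,Y^a)$. The exponential replaces $W$ by at most $Q$, and $P$ by $\nu_t$, on $w$. Bound the law of $Y_{(e,n]}$ given $Z_{e+1}$ by its sum over the $K$ states, and then sum over $S_w$ first.

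Also, by Step 1,
$$\alpha(\tau D-\mathrm{cost}_w)\le\sum_{t\in w}\Big[\big(\ln r_t(S_t)-\imath_t\big)+\big(\imath_t-\mathbb D(W_{X_t}\|Q)\big)+\big(\ln z(S_t)-\mathbb E\ln z(S)\big)\Big].$$
The last two sums are centered with variance $O(\tau)$, so $\mathbb E(\tau D-\mathrm{cost}_w)^+=O(m)$. By (6), each of the following then has average $O(m)$ over stretches: $\mathbb E(\mathrm{cost}_w-\tau D)^+$, $\mathbb E\lambda(a,e]$, and the part of $L_3$ belonging to $w$.

Call a stretch *good* if $a\ge0$ and these three quantities are at most $m^{1+\gamma}$. All but a fraction $o(1)$ of the stretches are good. The estimates below are uniform over good stretches and over $\theta\le\theta_0$.

The law of $Y_w$ has divergence $o(\tau)$ from $Q^\tau$, so its type tends to $Q$ in probability. Hence so does the image under $W$ of the type of $X_w$. Inputs with $\mathbb D(W_x\|Q)<C$ have vanishing frequency. Since $P^*$ is the only input law with both properties, the type of $X_w$ tends to $P^*$.

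Let $\sigma^2(x)$ be the variance of $\imath(x;Y)$ under $W_x$; its $P^*$-average is $\sigma^2$. Under $\mathbb P_\theta$ and given $X^n$, the variable $\ln(d\mathbb P_\theta/d\mathbb P_0)$ has mean $\frac12\theta^2\sum_{t\in w}\sigma^2(X_t)+o(1)$ and variance $O(\ln m)$. It is therefore at most $(1-2\gamma)\ln m$ with probability $1-o(1)$. For fixed $\eta>0$, a change of measure gives
$$\mathbb P_\theta\{\mathrm{cost}_w>\tau(D+\eta)\}\le m^{1-2\gamma}\,\frac{m^{1+\gamma}}{\eta\tau}+o(1)=o(1).$$
Thus $\mathbb E_\theta\,\mathrm{cost}_w\le\tau D+o(\tau)$.

*The signal remains decodable.* We claim that
$$\sum_{t\in w}H_\theta(X_t|Y^n)=o(\tau).\tag{9}$$
Work under $\mathbb P_\theta$, and let $L$ be the expected divergence of the law of $S_w$ given $Y^n$ from $\prod_{t\in w}\nu_t$. The future depends on $S_w$ only through the state, so
$$I(S_w;Y^n)\le I(S_w;Y_w|S^a)+m\le\tau C+o(\tau).$$
Since $L=I(S_w;Y^n)-\sum_{t\in w}\mathbb E\ln r_t(S_t)$, we obtain
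$$L+\alpha b\,\mathbb E\,d_H(X_w,\widehat X_w)\le\alpha(\mathbb E\,\mathrm{cost}_w-\tau D)+o(\tau)\le o(\tau).$$
If $b>0$, Fano's inequality gives (9).

Suppose instead that $W$ has incomparable supports. Write $Y=Y^n$. Let $F$ contain each $t\in w$ independently with probability $\eta$. Obtain $Y'$ from $Y$ by redrawing the outputs in $F$, and let $\nu'_t$ be computed from $Y'$. Let $N=|\{t\in w:\nu_t\ne\nu'_t\}|$.

The law of $S_w$ given $(Y,Y')$ has expected divergence at most $L+\eta\tau\ln|\mathcal X|$ from each of $\prod\nu_t$ and $\prod\nu'_t$. Divergence from a product is at least the sum of the marginal divergences. Pinsker's inequality and the finiteness of $\{\nu_v\}$ therefore give $\mathbb EN\le c(L+\eta\tau)$.

Draw a fresh source sequence $\bar S^n$ from the posterior given $Y$, and let $\bar X^n$ be its signals. Then $\bar X_w$ is a function of $\bar S_w$ and one state. Comparing with the reference law $\prod\nu'_t$,
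$$I(F;\bar X_w|Y')\le m+I(Y;\bar S_w|Y')\le m+L+c\,\mathbb EN\le c\eta\tau+o(\tau).$$
On the other hand, $F$ is independent of $Y'$ and contains the set $\Delta=\{t\in w:W(Y'_t|\bar X_t)=0\}$. Since the supports are incomparable,
$$I(F;\bar X_w|Y')\ge\mathbb E|\Delta|\ln\frac1\eta\ge c\,\eta\ln\frac1\eta\;\mathbb E\,d_H(X_w,\bar X_w).$$
The constants do not depend on $\eta$. Letting $m\to\infty$ and then $\eta\to0$ gives $\mathbb E\,d_H(X_w,\bar X_w)=o(\tau)$, and Fano's inequality again gives (9).

*The channel loss must decrease.* We differentiate the equivocation, as in [20]. The score $\psi_t=\partial_\theta\ln W^\theta(Y_t|X_t)$ is bounded and has mean zero given $X^n$ and the other outputs. The ratio $p_\theta(X^n|Y^n)/p_\theta(X_t|Y^n)$ does not depend on $Y_t$. Hence, by (9),
$$\partial_\theta H_\theta(X^n|Y^n)=-\sum_{t\in w}\mathbb E_\theta\big[\psi_t\ln p_\theta(X_t|Y^n)\big]=o(\tau).$$
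Since $\theta_0\tau=O(m)$, the mutual information $I(X^n;Y^n)$ changes by $o(m)$ between $0$ and $\theta_0$. However,
$$\mathbb D(W^\theta_x\|Q)=\mathbb D(W_x\|Q)-\theta\sigma^2(x)+O(\theta^2).$$
Use primes for quantities under $\mathbb P_{\theta_0}$. The second equality in (5), applied to both laws, yields
$$L_2-L_2'\ge\theta_0\tau\sigma^2-o(m).\tag{10}$$

*The decrease is limited by the free memory.* For $t\in\mathcal I$, let
$$\Gamma_t=\ln\frac{p(Y_{(t,n]}|X^t)}{\prod_{j>t}Q(Y_j)},$$
and let $t^*$ be the first time in $\mathcal I$ with $\beta_{t^*}=\beta^*$. The pair $(\Gamma_{t^*},\beta^*)$ has the same distribution under both laws.

Under the original law, $-\lambda(t,e+\ell^*]$ and $\lambda(t,n]-\Gamma_t$ are light for each $t\in\mathcal I$. Splitting $\lambda(0,n]$ at $a$ and $t^*$ and using (1),
$$L_2\le\mathbb E\lambda(0,a]+\mathbb E\lambda(a,e+\ell^*]+\mathbb E\Gamma_{t^*}+2\ln\ell^*.$$
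Under $\mathbb P_{\theta_0}$, the variable $-\lambda'(a,t]$ is light. Given $Z_{t+1}$, the outputs after $t$ are independent of $(X^t,Y^t)$, so Bayes' rule gives
$$\Gamma_t-\lambda'(t,n]=m-\beta_t+\ln\frac{p'(X^t|Y^n)}{p'(X^t|Y^n,Z_{t+1})}+\ln\frac{1/K}{p'(Z_{t+1}|Y^t)} .$$
Both logarithms are light. Therefore
$$L_2'\ge\mathbb E\lambda(0,a]+\mathbb E\Gamma_{t^*}-m+\mathbb E\beta^*-3\ln\ell^*.$$
Subtracting and using (10), every good stretch satisfies
$$\theta_0\tau\sigma^2\le\mathbb E\lambda(a,e+\ell^*]+m-\mathbb E\beta^*+o(m).$$
Averaging over stretches and dividing by $m$ gives
$$\sigma\sqrt{2(1-3\gamma)\kappa}\le\kappa y_2+1-\mu .$$
This holds for every $\kappa>0$, which proves (8).

**Step 4.** Inequalities (7) and (8) involve the same $\mu\in[0,1]$, and (8) is trivial if $\sigma=0$. Letting $\gamma\to0$ and using (4), we get $y_1+y_2\ge(\sqrt H+\sigma)^2/2$. Theorem 4 follows from (6). ∎

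*Proof of Lemma 9.* Let $\mathsf P$ be the law of $(S,O)$, and let $\mathsf R$ be the law under which $O$ has the same marginal and $S\sim\prod_t\nu_t$ given $O$. Thus $\mathsf P=e^G\mathsf R$. Define
$$\Omega=\Big\{-\ln\ell\le G\le(\tfrac12-\gamma)\ln\ell,\quad\Big|\sum_t\big(1/r_t(S_t)-1\big)\Big|\le\sqrt\ell\ln\ell\Big\}.$$
Under $\mathsf R$ and given $O$, the summands are independent, bounded and centered. By (1) and Hoeffding's inequality, $\{G\le(\frac12-\gamma)\ln\ell\}\setminus\Omega$ has $\mathsf P$-probability at most $\ell^{-1}+2\sqrt\ell\,e^{-c\ln^2\ell}$. It suffices to consider subsets $E$ of $\Omega$.

Keep $O$ fixed, and redraw each coordinate of $S$ from $P$ at the times of an independent unit Poisson process. Let $S(u)$ be the sequence at time $u$, and put $\eta=1-e^{-u}$. Set $u_0=\ell^{-1+\gamma/4}$ and $N=\lfloor\ell^{1/2-\gamma/2}\rfloor$. A *return* is the event that both $(S,O)$ and $(S(u),O)$ lie in $E$.

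We first show that $\mathsf P(E)=o(1)$ if returns have $\mathsf R$-probability at most $\ell^{-2}$ for all $u\in[u_0,Nu_0]$. Started from $\mathsf R$, the pair $(S(u),O)$ has density
$$\prod_t\big(1+\eta(1/r_t(s_t)-1)\big)$$
with respect to $\mathsf R$. On $\Omega$ and for $u\le Nu_0$, this density lies in $[\frac12,2]$. So each of the $N$ events $\{(S(ju_0),O)\in E\}$, $0\le j<N$, has probability at least $\mathsf R(E)/2$. By the Markov property, any two of them intersect with probability at most $2\ell^{-2}$. Bonferroni's inequality gives $\mathsf R(E)\le4/N$, and thus
$$\mathsf P(E)\le4\ell^{1/2-\gamma}/N=o(1).$$
Since $\mathsf R\le\ell\,\mathsf P$ on $\Omega$, a bound of $\ell^{-3}$ on returns under $\mathsf P$ also suffices.

(a) Let $E$ be the intersection of $\Omega$ with the event in (a). In the first version, a return implies $d_H(f(S),f(S(u)))\le2\ln^2\ell$. In the second, it implies that the output on $f(S)$ is also possible on $f(S(u))$. If the distance exceeds $2\ln^2\ell$, this has conditional probability at most $e^{-c\ln^2\ell}$.

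Hypercontractivity of the redrawing semigroup [21] gives a constant $c>0$, depending only on $P$, such that for $u\le1$ and all $A,B\subset\mathcal S^\ell$,
$$\mathsf P\{S\in A,\ S(u)\in B\}\le\big(P^\ell(A)P^\ell(B)\big)^{1/2+cu}.$$
Apply this to the fibers of $f$ over all pairs $x,x'$ within distance $2\ln^2\ell$ with $p(x),p(x')\le e^{-\delta\ell}$. Using $\sqrt{p(x)p(x')}\le(p(x)+p(x'))/2$, the total is at most
$$(\ell|\mathcal X|)^{2\ln^2\ell}e^{-2c\delta u\ell}.$$
Since $u\ell\ge\ell^{\gamma/4}$, returns have probability $o(\ell^{-3})$.

(b) Fix the independent randomness, and let $E$ be the corresponding subset of $\Omega$. Let $\Xi$ count the coordinates $t\in\Delta(S(u))$ that have been redrawn by time $u$ and had initial value $s$.

Under $\mathsf P$ the source is i.i.d. So, given $S(u)$, the count $\Xi$ is a sum of independent indicators with means $\eta P(s)$. Under $\mathsf R$ and given $(S(u),O)$, it is a sum of independent indicators with means
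$$\frac{\eta\,\nu_t(s)}{(1-\eta)r_t(S_t(u))+\eta}.$$
If $(S(u),O)\in E$, the two conditional means of $\Xi$ differ by at least $\delta\eta\ell-O(\eta^2\ell)$. So $\Xi$ is at distance at least $\delta\eta\ell/3$ from one of them. By Bernstein's inequality, each such deviation has probability at most $2e^{-c\eta\ell}$ under its own law. Returns therefore have $\mathsf R$-probability at most $2(1+\ell)e^{-c\eta\ell}=o(\ell^{-2})$.

(c) Suppose that the probability in question stays above some $p_0>0$. Draw $S'$ independently from the law of $S$ given $Z$. Then $S,S',O$ are independent given $Z$. By the Cauchy–Schwarz inequality, both $(S,O)$ and $(S',O)$ lie in the event with probability at least $p_0^2$.

Choose $\delta'>0$ so that Hamming balls of radius $\delta'\ell$ have at most $e^{\delta\ell/2}$ points. Since $p(\widetilde S'|Z)\le e^{-\delta\ell}$, discarding probability $e^{-\delta\ell/2}$ leaves $d_H(\widetilde S,\widetilde S')>\delta'\ell$. Hence, along a subsequence, there are letters $s,s'$ with different rows such that
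$$\Delta=\{t:S_t=s,\ S'_t=s'\}$$
has size at least $c\ell$, with probability bounded below.

Apply (b) to $(S,O)$ and to $(S',O)$, with its threshold tending to zero slowly. We obtain realizations in which
$$\sum_{t\in\Delta}\frac{\nu_t}{r_t(s)}=|\Delta|P+o(\ell),\qquad\sum_{t\in\Delta}\frac{\nu_t}{r_t(s')}=|\Delta|P+o(\ell).\tag{11}$$
Evaluate the first identity at $s'$ and the second at $s$. This gives
$$\sum_{t\in\Delta}\Big(\frac{r_t(s')}{r_t(s)}+\frac{r_t(s)}{r_t(s')}-2\Big)=o(\ell).$$
The terms are nonnegative and take finitely many values, so $r_t(s)=r_t(s')$ for all but $o(\ell)$ indices in $\Delta$.

By (11), $P$ then lies in the closed cone generated by the $\nu_v$ with $v$ tight and $r_v(s)=r_v(s')$. Write $P=\sum_vq(v)\nu_v$ accordingly. The test channel $q(v)r_v(\cdot)$ has $I(S;V)+\alpha\mathbb Ed(S,V)=C+\alpha D$, so it is the unique minimizer. Its rows $s$ and $s'$ are equal, a contradiction. ∎

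## 5 Proof of Theorems 3 and 6

The upper bounds were proved in Section 3. For the lower bounds, tile time by windows $w=(a,a+\ell]$. Given $S^a$, the outputs depend on $S_w$ only through $X_w$ and the next state. Hence every deterministic code satisfies
$$I(S^n;Y^n)\le\sum_w\big(H(X_w|S^a)+m\big).\tag{12}$$

**Theorem 3(ii).** The target belongs to $\mathcal C$, by taking $U=\widehat S$. Under the target, let $I_0=I(X;Y)$, let $Q$ be the law of $Y$, and write $X=\hat x(\widehat S)$. Put $\nu_{\hat s}=P_{S|\widehat S=\hat s}$ and $r_{\hat s}=\nu_{\hat s}/P$. For unused actions, take $\nu_{\hat s}=P$ and $\hat x(\hat s)$ arbitrary. The bounded function
$$\mathbb D(W_x\|Q)-\ln r_{\hat s}(s)+\mathbf 1\{\hat x(\hat s)\ne x\}$$
has mean zero under the target. By (5), its expected sum under a deterministic code is $L_1+L_2+\mathbb E\,d_H(X^n,\widehat X^n)\ge0$.

Suppose that the distance is $o(\ln m/m)$ along a subsequence. By Markov's inequality, some deterministic realization of the code has this expected sum $o(n\ln m/m)$, and also has $\sum_t\mathbb E\,\mathbb D(W_{X_t}\|Q)\ge nI_0/2$. Then (5) gives $I(S^n;Y^n)\ge nI_0/3$.

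Take $\ell=\lceil6m/I_0\rceil$. By (12), the average of $H(X_w|S^a)$ is at least $\ell I_0/6$. So $p(X_w|S^a)\le e^{-\ell I_0/12}$ with average probability bounded below, while a window contains $o(\ln m)$ tracking errors on average. Lemma 9(a) shows that $G_w>\frac14\ln\ell$ with average probability bounded below. Since $\mathbb E(-G_w)^+\le1$, we get $L_1\ge cn\ln m/m$, a contradiction. ∎

**Theorem 6.** Merge inputs with equal rows, and suppose that $\varepsilon=o(1/m)$ along a sequence of deterministic codes. Identities (5) and (6) do not use uniqueness. Take $\ell=\lceil4m/C\rceil$. By (5), (6) and (12), the average of $\mathbb EG_w$ is $o(1)$ and that of $H(X_w|S^a)$ is at least $\ell C/2$. We can therefore fix a window and a value of $S^a$ for which, in the notation of Lemma 9,
$$\mathbb D(\mathsf P\|\mathsf R)=o(1),\qquad H(X)\ge\ell C/4 .$$

The source letters are independent, so $H(X)\le\sum_tH(X\mid S_j,\ j\ne t)$. Hence, for some $t$, redrawing $S_t$ from $P$ changes $X$ with probability bounded below. Let $S'$ be the new sequence, let $X'=f(S')$, and let $j$ be the first position where $X$ and $X'$ differ, if there is one.

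By Pinsker's inequality, the distance between $\mathsf P$ and $\mathsf R$ tends to zero, so $G(S,O)\to0$ in probability under both. Under $\mathsf R$, redrawing one letter changes the density by a bounded factor. Thus $G(S',O)\to0$ in probability under $\mathsf R$, and hence under $\mathsf P$. By Bayes' rule, in probability,
$$\ln\frac{p(O|S')}{p(O|S)}=\ln\frac{r_t(S'_t)}{r_t(S_t)}+o(1).\tag{13}$$

Along a subsequence, some value $(s,s',x,x')$ of $(S_t,S'_t,X_j,X'_j)$ has probability bounded below. By exchangeability, so does $(s',s,x',x)$. The right side of (13) is finite, so $W_x$ and $W_{x'}$ have the same support.

Now redraw $Y_j$ from $W_{X_j}$. This does not change the joint law, so (13) also holds for the new observation. Subtract the two versions of (13). On the left, only the factors at position $j$ remain, and we obtain (2) up to $o(1)$, with $y,y'$ the two values of $Y_j$ and $v,v'$ the two values of $V_t$. Every pair $y,y'$ in the support occurs with probability bounded below, and both sides of (2) take finitely many values. So (2) holds exactly and the problem is matched, a contradiction. ∎

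## References

[1] P. Cuff, H. Permuter and T. Cover, "Coordination capacity," *IEEE Trans. Inf. Theory*, 2010.

[2] P. Cuff and C. Schieler, "Hybrid codes needed for coordination over the point-to-point channel," *Allerton Conference*, 2011.

[3] C. Choudhuri, Y.-H. Kim and U. Mitra, "Causal state communication," *IEEE Trans. Inf. Theory*, 2013.

[4] G. Cervia, L. Luzzi, M. Le Treust and M. R. Bloch, "Polar codes for empirical coordination over noisy channels with strictly causal encoding," arXiv:1802.09795.

[5] Z. Zhang, E.-h. Yang and V. K. Wei, "The redundancy of source coding with a fidelity criterion, Part I: Known statistics," *IEEE Trans. Inf. Theory*, 1997.

[6] Y. Polyanskiy, H. V. Poor and S. Verdú, "Channel coding rate in the finite blocklength regime," *IEEE Trans. Inf. Theory*, 2010.

[7] Y. Kochman, O. Ordentlich and Y. Polyanskiy, "A lower bound on the expected distortion of joint source-channel coding," arXiv:1902.07979.

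[8] O. Massicot, G. Cervia and M. Le Treust, "Empirical coordination in the finite blocklength regime: an achievability result," arXiv:2605.11810.

[9] A. J. Viterbi, "Error bounds for convolutional codes and an asymptotically optimum decoding algorithm," *IEEE Trans. Inf. Theory*, 1967.

[10] G. D. Forney, "Convolutional codes II: Maximum-likelihood decoding," *Information and Control*, 1974.

[11] M. E. Hellman, "Convolutional source encoding," *IEEE Trans. Inf. Theory*, 1975.

[12] J. Ziv, "Distortion-rate theory for individual sequences," *IEEE Trans. Inf. Theory*, 1980.

[13] N. Merhav, "Finite-state source-channel coding for individual sequences with source side information at the decoder," arXiv:2107.08778.

[14] N. Merhav, "Lossy compression of individual sequences revisited: Fundamental limits of finite-state encoders," arXiv:2401.01779.

[15] M. Gastpar, B. Rimoldi and M. Vetterli, "To code, or not to code: Lossy source-channel communication revisited," *IEEE Trans. Inf. Theory*, 2003.

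[16] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inf. Theory*, 2018.

[17] C. T. Li and V. Anantharam, "A unified framework for one-shot achievability via the Poisson matching lemma," *IEEE Trans. Inf. Theory*, 2021.

[18] R. G. Gallager, *Information Theory and Reliable Communication*, Wiley, 1968, Chapters 4 and 9.

[19] M. Koashi and N. Imoto, "Compressibility of quantum mixed-state signals," *Phys. Rev. Lett.*, 2001.

[20] C. Méasson, A. Montanari, T. Richardson and R. Urbanke, "The generalized area theorem and some of its consequences," *IEEE Trans. Inf. Theory*, 2009.

[21] P. Diaconis and L. Saloff-Coste, "Logarithmic Sobolev inequalities for finite Markov chains," *Ann. Appl. Probab.*, 1996.
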